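# Gamma kernel estimates of density derivatives without boundary conditions, and the best rate for nonnegative kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the $r$-th derivative of a density $f$ on $[0,\infty)$ from an i.i.d. sample by differentiating a nonnegative kernel estimate. We assume that $f$ has $s\ge r+2$ square integrable derivatives and that $xf^{(r+2)}$ is square integrable. No condition is placed on the values at zero. We construct a nonnegative modification of the gamma kernel and find the leading terms of its mean integrated squared error (MISE). For $r=1$ the optimal bandwidth gives the rate $n^{-4/7}$ if $f(0)=0$, and $n^{-(4s-7)/(7s-12)}$ if $f(0)>0$. For $s=3$ the second rate is $n^{-5/9}$. Uniformly over a neighbourhood of any such density with $f(0)>0$, this rate and its analogue for every $r$ are the best possible among nonrandom nonnegative kernels of mass at most one. In the same sense, for $r=1$, kernels consisting of one gamma density cannot improve on $n^{-1/2}$.

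## 1. Introduction

Claim sizes, waiting times and signal intensities are positive, and their densities often do not vanish at zero. Derivatives of such densities are needed, for example, in nonparametric filtering (Dobrovidov, Koshkin and Vasiliev, 2012). The gamma kernels of Chen (2000) are a natural tool, since they are nonnegative and have the same support as the data. For estimation of the density itself, their boundary behaviour was examined by Zhang (2010) and their minimax properties by Ouimet (2026).

Dobrovidov and Markovich (2014a) differentiated Chen's modified estimate. Their main theorem states a MISE expansion with optimal rate $n^{-4/7}$, provided that
$$\int_0^\infty x^{-3/2}f(x)\,dx<\infty,\qquad \int_0^\infty\Big(\frac{f(x)}{3x^2}+f''(x)\Big)^2dx<\infty. \tag{1}$$
Bandwidth choice and dependent data were treated by Dobrovidov and Markovich (2014b) and Markovich (2016). Funke and Hirukawa (2024) studied the same rate for gamma and beta kernels under third-order smoothness.

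For a density that is smooth up to the origin, (1) forces $f(0)=f'(0)=0$. The exponential, half-normal and Lomax laws are thus excluded. At the exponential density the estimate of Dobrovidov and Markovich converges no faster than $n^{-1/3}$ (Section 3). Methods that give up nonnegativity include boundary kernels (Müller, 1991), local polynomials (Cattaneo, Jansson and Ma, 2020) and Laguerre projections (Comte, Duval and Sacko, 2020). Such methods are not subject to the lower bounds below and can be faster.

The aim of this paper is to remove (1) while keeping the kernel nonnegative. Theorem 1 gives a MISE expansion for a modified gamma kernel. It holds for derivatives of every order and for every density in a weighted Sobolev space, whatever its boundary values. When $f(0)>0$ a new variance term appears. Theorem 2 shows that the resulting rate is locally minimax among nonnegative kernels. To our knowledge this rate has not been identified before.

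Several tools are borrowed. Extending the density across the boundary is an established device; see Mynbaev and Martins-Filho (2019). The bias formula is a differentiated Voronovskaya formula; see Volkov (2026) for interior expansions of this type. The lower bound uses localized versions of the quadratic test functions of Korovkin (1960) and an iteration over scales in the manner of Campanato (see Giaquinta, 1983).

## 2. Main results

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,\infty)$, and fix integers $r\ge1$ and $s\ge r+2$. Write $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and put $\|g\|_{H^s}^2=\sum_{j\le s}\|g^{(j)}\|^2$. Let $\mathcal W_s$ be the space of functions with
$$\|g\|_s=\|g\|_{H^s}+\|xg^{(r+2)}\|<\infty .$$
For a nonrandom kernel $K(x,t)$ we consider
$$\hat f^{(r)}(x)=\frac1n\sum_{i=1}^n\partial_x^rK(x,X_i),\qquad MISE(K,f)=\mathsf E\|\hat f^{(r)}-f^{(r)}\|^2. \tag{2}$$
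The results involve the exponents
$$\alpha=\frac{2r-1}{4s-2r-5},\qquad \kappa=r+\tfrac12+\alpha\big(r-\tfrac12\big),\qquad \theta=\frac2{2+\kappa}=\frac{4s-2r-5}{(2r+5)s-6r-6}.$$
Since $0<\alpha<1$, we have $1/(r+1)<\theta<4/(2r+5)$.

We first construct the kernel from the gamma densities
$$K_{\rho,b}(t)=\frac{t^{\rho-1}e^{-t/b}}{b^\rho\,\Gamma(\rho)},\qquad t>0 .$$
For $2\le j<s$ let $\psi_j$ be the function that vanishes outside $[1,2]$, is a polynomial of degree less than $s$ on $[1,2]$, and satisfies $\int t^i\psi_j(t)dt=\delta_{ij}$ for $0\le i<s$. Put $C_0=8\max|\psi_2|$ and fix $\lambda\in(0,1]$. The bandwidth $b$ determines
$$a=b^\alpha,\qquad L=a/\lambda,\qquad \varepsilon=\lambda b,\qquad p=C_0\,ab/L^2 .$$

Move the origin of the gamma kernel to $-a$. That is, let $Z_x$ have the density
$$k_x(t)=K_{(x+a)/b,\,b}(t+a),\qquad t>-a .$$
Its mean is $x$ and its variance is $b(x+a)$. Define
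$$m_j(x)=\mathsf E[Z_x^j;\,Z_x<0],\qquad \mu_j=\mathsf E[Z_0^j;\,Z_0>0],$$
$$w(x)=-m_1(x)/\mu_1,\qquad c_j(x)=m_j(x)+w(x)\mu_j .$$
We replace the mass of $k_x$ on $(-a,0)$ by the following signed measure on $[0,\infty)$:
$$N_x(dt)=c_0(x)\,\delta_0(dt)-w(x)k_0(t)\,dt+\sum_{j=2}^{s-1}c_j(x)L^{-j-1}\psi_j(t/L)\,dt .$$
By construction the moments are preserved:
$$\int t^jN_x(dt)=m_j(x),\qquad 0\le j<s. \tag{3}$$
Finally, we mix in a wide gamma kernel with the small weight $p$ and smooth the atom at zero:
$$\begin{aligned}\Pi_x(dt)&=(1-p)\big\{k_x(t)\,dt+N_x(dt)\big\}+p\,K_{x/L+1,\,L}(t)\,dt\quad\text{on }[0,\infty),\\ K_b^*(x,t)&=\varepsilon^{-1}\,\Pi_x\big((t-\varepsilon,t]\big).\end{aligned} \tag{4}$$

In Lemmas 1–3 and Theorem 1, the estimate (2) uses the kernel $K_b^*$. The constant $C$ and the meaning of "small $b$" depend only on $r,s,\lambda$. All proofs are given in the Appendix.

**Lemma 1** (nonnegativity). *For small $b$ and every $x\ge0$, the function $K_b^*(x,\cdot)$ is a probability density on $[0,\infty)$.*

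The bias is described by the operator
$$Bf=\frac{1+C_0\lambda}{2}\,(xf'')^{(r)}+\lambda\Big(C_0+\frac12\Big)f^{(r+1)} .$$

**Lemma 2** (expectation). *For every density $f\in\mathcal W_s$,*
$$\|\mathsf E\hat f^{(r)}-f^{(r)}-b\,Bf\|=o(b),\qquad b\to0 .$$
*Moreover, $\|\mathsf E\hat f^{(r)}-f^{(r)}\|\le Cb\|f\|_s$ for small $b$.*

We turn to the variance. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$q(u)=\Phi(-u)+\sqrt{\pi/2}\,\{\varphi(u)-u\Phi(-u)\},\qquad \nu_r=\int_{\mathbb R}(\varphi^{(r)})^2,\qquad Q_r=\int_0^\infty(q^{(r)})^2 .$$

**Lemma 3** (variance). *For every density $f\in\mathcal W_s$, as $b\to0$,*
$$n\int_0^\infty Var\,\hat f^{(r)}(x)\,dx\sim\frac{\nu_r}{b^{r+1/2}}\int_0^\infty\frac{f(x)\,dx}{(x+b^\alpha)^{r+1/2}}+\frac{Q_rf(0)}{\lambda b^\kappa}.$$
*For small $b$ the left side is at most $Cb^{-\kappa}\sup f$.*

These lemmas give the global error of the estimate.

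**Theorem 1** (MISE). *Let $f\in\mathcal W_s$ be a density. Then $\|Bf\|>0$ and, as $b\to0$, uniformly in $n$,*
$$MISE(K_b^*,f)\sim b^2\|Bf\|^2+\frac{\nu_r}{nb^{r+1/2}}\int_0^\infty\frac{f(x)\,dx}{(x+b^\alpha)^{r+1/2}}+\frac{Q_rf(0)}{\lambda nb^\kappa}. \tag{5}$$
*The right side is equivalent to $b^2\|Bf\|^2+J/(nb^{\zeta})$ in the following two cases, which exhaust all possibilities when $r=1$.*

*(i) If $f(0)=\dots=f^{(r-1)}(0)=0$, then $\zeta=r+\frac12$ and $J=\nu_r\int_0^\infty x^{-r-1/2}f(x)dx$.*

*(ii) If $f(0)>0$, then $\zeta=\kappa$ and $J=f(0)\{2\nu_r/(2r-1)+Q_r/\lambda\}$.*

*In both cases the leading term is minimized at*
$$b_0=\Big(\frac{\zeta J}{2\|Bf\|^2\,n}\Big)^{1/(\zeta+2)},\qquad\text{and}\qquad MISE(K^*_{b_0},f)\sim\Big(1+\frac2\zeta\Big)\|Bf\|^2b_0^2 . \tag{6}$$
*The rate is $n^{-4/(2r+5)}$ in case (i) and $n^{-\theta}$ in case (ii). With $b=n^{-\theta/2}$, the MISE is $O(n^{-\theta})$ uniformly over the densities in any bounded subset of $\mathcal W_s$.*

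Let us compare this with Dobrovidov and Markovich (2014a). Since $\nu_1=1/(4\sqrt\pi)$, case (i) with $r=1$ has their leading variance term and their rate, and it does not require $f'(0)=0$.

Their bias coefficient, $f/(12x^2)+f''/4$, needs a correction. For $f$ with three bounded continuous derivatives and fixed $x>0$, formula (8) below and Taylor's formula show that the bias of their estimate is $\frac b2(xf'')'+o(b)$. This is why we assume $s\ge3$. The corrected coefficient is the limit of $Bf$ as $\lambda\to0$.

We now ask whether another nonnegative kernel can do better in case (ii). Let $\mathcal K$ be the class of measurable $K:(0,\infty)^2\to[0,\infty)$ such that each $K(\cdot,t)$ has a locally absolutely continuous derivative of order $r-1$, and
$$\text{either}\quad\int_0^\infty K(x,t)\,dt\le1\ \text{ for all }x,\qquad\text{or}\quad\int_0^\infty K(x,t)\,dx\le1\ \text{ for all }t .$$
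The first alternative covers the usual asymmetric kernels and $K_b^*$. The second covers the kernels for which the estimate of $f$ is itself a probability density. Let $\mathcal G\subset\mathcal K$ consist of the kernels of the form $K_{\rho(x),b(x)}(t)$, with arbitrary shape and bandwidth functions.

Write $Tg(x)=\int K(x,t)g(t)dt$. Let $\mathcal D$ be the space of functions in $C^\infty[0,\infty)$ that vanish on $[3,\infty)$.

**Lemma 4** (small bias forces large variance). *There are $\beta_0,c>0$, depending only on $r$ and $s$, with the following property. Let $K\in\mathcal K$ and $V=\int_0^3\!\int_0^3(\partial_x^rK)^2dx\,dt<\infty$. Suppose that $0<\beta\le\beta_0$ and*
$$\|(Tg-g)^{(r)}\|_{L^2(0,3)}\le\beta\|g\|_{H^s}\quad\text{for all }g\in\mathcal D. \tag{7}$$
*Then $V\ge c\beta^{-\kappa}$. If $K\in\mathcal G$, then $V\ge c\beta^{-2r}$.*

**Theorem 2** (optimality). *Let $f_0\in\mathcal W_s$ be a density with $f_0(0)>0$, let $\delta>0$, and let $\mathcal F$ be the set of densities with $\|f-f_0\|_s\le\delta$. There are $c,C>0$ such that, for all large $n$:*

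*(a) $\displaystyle cn^{-\theta}\le\inf_{K\in\mathcal K}\sup_{f\in\mathcal F}MISE(K,f)\le Cn^{-\theta}$. The upper bound holds for $K_b^*$ with $b=n^{-\theta/2}$.*

*(b) $\displaystyle\inf_{K\in\mathcal G}\sup_{f\in\mathcal F}MISE(K,f)\ge cn^{-1/(r+1)}$.*

*In addition:*

*(c) For every sequence $K_n\in\mathcal K$ there is a density $f\in C^\infty[0,\infty)$ with bounded support such that $\limsup_n n^{4/(2r+5)}MISE(K_n,f)=\infty$.*

Thus no sequence of kernels in $\mathcal K$ extends the rate $n^{-4/7}$ for $f'$ to all smooth densities. The exponent attained by (4) tends to $4/7$ as $s$ grows.

## 3. Examples

The following calculations are analytical; no simulation was performed. Take $r=1$ and $s=3$. Then $\alpha=1/5$, $\kappa=8/5$, $\psi_2(t)=180(t-3/2)^2-15$ on $[1,2]$, and $C_0=240$. From $q'(u)=-\varphi(u)-\sqrt{\pi/2}\,\Phi(-u)$ we obtain
$$Q_1=\frac1{4\sqrt\pi}+\frac{(3\sqrt2-2)\sqrt\pi}{8}\approx0.638 .$$

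The Maxwell density and the density $xe^{-x}$ belong to case (i), so both give the rate $n^{-4/7}$. The second of them violates (1).

The exponential density $f(x)=e^{-x}$ belongs to case (ii). With $u=\frac12+120\lambda$ and $v=240.5\lambda$,
$$MISE(K_b^*,f)\sim\frac{u^2+2uv+2v^2}{4}\,b^2+\Big(\frac1{2\sqrt\pi}+\frac{Q_1}\lambda\Big)\frac1{nb^{8/5}} .$$
The optimal bandwidth has order $n^{-5/18}$, and the optimal MISE has order $n^{-5/9}$.

Now apply the estimate of Dobrovidov and Markovich to the same density. For $0<x<b$ its kernel is $K_{\rho,b}$ with $\rho=1+(x/2b)^2\in[1,5/4]$. Hence
$$|\mathsf E\hat f'(x)|=\frac{x}{2b^2}\,\frac{\ln(1+b)}{(1+b)^{\rho}}\le\frac12,\qquad\text{whereas}\quad |f'(x)|\ge e^{-b}.$$
For small $b$ the integrated squared bias is therefore at least $cb$. The substitution $t=bz$ gives $\int(\partial_\rho K_{\rho,b}(t))^2e^{-t}dt\ge c/b$. So the variance at $x$ is at least $cx^2/(nb^5)$, and its integral over $(0,b)$ is at least $c/(nb^2)$. The MISE is thus at least $cn^{-1/3}$ for every small bandwidth.

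**Table 1.** Exponents of $1/n$ in Theorem 2.

| $r$ | class $\mathcal G$, at most | kernel (4), $s=r+2$ | $s=r+3$ | $s=r+4$ | limit as $s\to\infty$ |
|---|---|---|---|---|---|
| 1 | 1/2 | 5/9 | 9/16 | 13/23 | 4/7 |
| 2 | 1/3 | 7/18 | 11/27 | 5/12 | 4/9 |
| 3 | 1/4 | 9/31 | 13/42 | 17/53 | 4/11 |

## 4. Conclusions

For densities in $\mathcal W_s$, the MISE expansion and the optimal bandwidth of gamma kernel derivative estimation can be obtained without conditions (1), once the kernel is modified as in (4). If the density is positive at zero, the rate is $n^{-\theta}$. This rate is locally minimax in the class $\mathcal K$, and no choice of shape and bandwidth in a single gamma density reaches it uniformly.

The results are asymptotic. The constant $C_0$ has not been optimized, and we make no claim about moderate samples. The exact minimax constant, and a data-based choice of $b$ and $s$, remain open.

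## Appendix: Proofs of the statements

In the proofs of Lemmas 1–3 we put $A=a/b\to\infty$ and $\ell=\sqrt{ab}$. The definitions of $\alpha$ and $\kappa$ give
$$b/\ell=\ell/a=A^{-1/2},\qquad \ell^{5/2-r}a^{s-5/2}=b,\qquad b^{-\kappa}=b^{-1}\ell^{1-2r}=b^{-r-1/2}a^{1/2-r}.$$
We write $Sf(t)=\varepsilon^{-1}\int_t^{t+\varepsilon}f$, and $\Psi$ denotes the digamma function. Gamma densities form an exponential family in the shape parameter, which justifies differentiation under the integral sign.

We begin with two facts about a variable $\xi_y$ with density $K_{y/b,b}$, where $y\ge b$. Both will also be used with $L$ in place of $b$.

*Derivatives of expectations.* Let $W=U_1E_1+\dots+U_rE_r$, where the $U_i$ are uniform on $[0,1]$, the $E_i$ are standard exponential, and all variables are independent. Then $\mathsf EW=r/2$. If $g,\dots,g^{(r)}$ are bounded and continuous, then
$$\partial_y^r\,\mathsf Eg(\xi_y)=\mathsf Eg^{(r)}(\xi_y+bW). \tag{8}$$
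To see this, consider the identity
$$\mathsf Eg(\xi_{y_2})-\mathsf Eg(\xi_{y_1})=\int_{y_1}^{y_2}\mathsf Eg'(\xi_y+bU_1E_1)\,dy .$$
Each side is the integral of $g'$ against a finite measure. The identity holds for $g(t)=e^{-zt}$, because $\mathsf Ee^{-z\xi_y}=(1+bz)^{-y/b}$ and $\mathsf Ee^{-zbU_1E_1}=\ln(1+bz)/(bz)$. By uniqueness of Laplace transforms the two measures coincide. Iteration gives (8).

*Derivatives of the density.* Put $\rho=y/b$ and $\sigma=\sqrt{by}$. By Faà di Bruno's formula,
$$\partial_y^rK_{y/b,b}=\sigma^{-r}HK_{y/b,b},$$
where $H(t)$ is the complete Bell polynomial in $\sqrt\rho\,\{\ln(t/b)-\Psi(\rho)\}$ and the numbers $-\rho^{i/2}\Psi^{(i-1)}(\rho)$, $2\le i\le r$.

At $t=\xi_y$ the first argument has mean zero and cumulants $\rho^{i/2}\Psi^{(i-1)}(\rho)=O(\rho^{1-i/2})$, $i\ge2$. Hence every moment of $H(\xi_y)$ is bounded uniformly in $\rho\ge1$. The same is true of $(\xi_y-y)/\sigma$.

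Stirling's formula gives $\sigma K_{y/b,b}\le C$. As $\rho\to\infty$, it also gives $\sigma K_{y/b,b}(y+\sigma z)\to\varphi(z)$, while the arguments of $H(y+\sigma z)$ tend to $z,-1,0,\dots,0$. These limits are locally uniform in $z$. Therefore the function $\phi_\rho(z)=\sigma^{r+1}(\partial_y^rK_{y/b,b})(y+\sigma z)$, which depends only on $\rho$, satisfies
$$\phi_\rho\to(-1)^r\varphi^{(r)}\ \text{ locally uniformly},\qquad\sup_{\rho\ge1}\int(1+|z|)^i\big(|\phi_\rho|+\phi_\rho^2\big)dz<\infty\quad\text{for all }i. \tag{9}$$

**Proof of Lemma 1.**

By (3) with $j=0$, the measure $\Pi_x$ has mass one. It remains to show that it is nonnegative.

The ratio $k_x(t)/k_0(t)$ is nondecreasing in $t$. Its value at $t=0$ is
$$\omega(x)=A^{x/b}\,\Gamma(A)/\Gamma(A+x/b).$$
Thus $k_x\le\omega(x)k_0$ on $(-a,0)$ and $k_x\ge\omega(x)k_0$ on $(0,\infty)$. Since $\mathsf EZ_0=0$, we have $\mu_1=-m_1(0)$. Consequently
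$$|m_j(x)|\le\omega(x)|m_j(0)|,\qquad0\le w(x)\le\omega(x),\qquad|c_j(x)|\le\omega(x)\,\mathsf E|Z_0|^j. \tag{10}$$
In particular $c_0\ge0$, and $k_x-w(x)k_0\ge0$ on $(0,\infty)$.

We show that the wide gamma kernel dominates the terms containing $\psi_j$. Put $v=x/a$ and $h(v)=\int_0^v\ln(1+u)du$, so that $h(v)\ge\frac13\min(v,v^2)$. Integrating the inequalities $\ln z-1/z\le\Psi(z)\le\ln z$ gives
$$\ln\omega(x)\le v-Ah(v),\qquad\ln\Gamma(1+x/L)\le h(x/L)\le h(v). \tag{11}$$
Hence $\omega(x)\Gamma(1+x/L)\le1+o(1)$, uniformly in $x$.

Now $\mathsf EZ_0^2=\ell^2$, $\mathsf E|Z_0|^j\le C\ell^j$ and $\ell/L\to0$. So, uniformly in $x\ge 0$ and $t\in[L,2L]$,
$$\Big|\sum_{j=2}^{s-1}c_j(x)L^{-j-1}\psi_j(t/L)\Big|\le\frac{(\ell/L)^2\{\max|\psi_2|+o(1)\}}{L\,\Gamma(1+x/L)},$$
$$pK_{x/L+1,L}(t)\ge\frac{C_0e^{-2}(\ell/L)^2}{L\,\Gamma(1+x/L)} .$$
Since $8e^{-2}>1$ and $p\to0$, we obtain $\Pi_x\ge0$ for small $b$. Finally, $K_b^*(x,\cdot)$ is the density of the convolution of $\Pi_x$ with the uniform law on $[0,\varepsilon]$. $\Box$

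**Proof of Lemma 2.**

*Step 1: the coefficients.* By (11), $\ln\omega(\ell u)\le u/\sqrt A-\frac13\min(u\sqrt A,u^2)$. Hence $\omega(\ell u)\le Ce^{-u}$ when $A\ge36$.

Use the formula for derivatives of the density with $y=x+a$, so that $\sigma\ge\ell$. The Cauchy–Schwarz inequality and (10) give
$$|m_j^{(r)}(x)|\le C\sigma^{-r}m_{2j}(x)^{1/2}\le C\ell^{j-r}\omega(x)^{1/2}.$$
By the central limit theorem and uniform integrability, $\mu_0\to\frac12$ and $\mu_1\sim\ell\varphi(0)$. Also $\mu_j\le C\ell^j$. Therefore
$$|w^{(r)}(x)|\le C\ell^{-r}e^{-x/(2\ell)},\qquad|c_j^{(r)}(x)|\le C\ell^{j-r}e^{-x/(2\ell)}. \tag{12}$$

*Step 2: the boundary remainder.* Extend each $g\in\mathcal W_s$ to $[-1,0]$ by its Taylor polynomial $P$ of degree $s-1$ at zero. Let $\eta_x$ have density $K_{x/L+1,L}$. For $g=Sf$, formulas (3) and (4) yield
$$\int K_b^*(x,t)f(t)\,dt=(1-p)\{\mathsf Eg(Z_x)+R(x)\}+p\,\mathsf Eg(\eta_x),\qquad R(x)=\int(g-P)\,dN_x. \tag{13}$$
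We have $|g-P|(t)\le t^{s-1/2}\|g^{(s)}\|_{L^2(0,t)}$. With (12) this gives
$$\|R^{(r)}\|\le C\ell^{s-r}\|f^{(s)}\|+C\sum_{j=2}^{s-1}\ell^{\,j-r+1/2}L^{s-j-1/2}\|f^{(s)}\|_{L^2(0,3L)} .$$
The term $j=2$ dominates the sum, and its coefficient is a constant times $b$. Moreover $\ell^{s-r}=(\ell/a)^{s-5/2}b=o(b)$. Thus $\|R^{(r)}\|\le Cb\|f\|_s$, and $\|R^{(r)}\|=o(b)$ for fixed $f$.

*Step 3: the gamma terms.* Fix any $g\in\mathcal W_s$ and put $u=g^{(r)}$. By (8), the $r$-th derivatives of $\mathsf Eg(Z_x)$ and $\mathsf Eg(\eta_x)$ both have the form $\mathsf Eu(x+Y)$. In the first case $Y=Z_x-x+bW$, and we put $\delta=b$, $d=r/2$. In the second case $Y=\eta_x-x+LW$, and we put $\delta=L$, $d=1+r/2$. In both cases
$$\mathsf EY=d\delta,\qquad\mathsf EY^2=\delta\{x+O(a)\},\qquad\mathsf EY^4\le C\delta^2(1+x)^2 .$$

Let $v(t)=(2+t)|u''(t)|$ for $t>-1$, and $v(t)=0$ otherwise. Let $v^*$ be its uncentred maximal function. The Hardy–Littlewood inequality gives $\|v^*\|\le C\|v\|_{L^2(\mathbb R)}\le C\|g\|_s$.

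For $x+y>-1$, the remainder $\Delta(y)=u(x+y)-u(x)-yu'(x)$ satisfies $|\Delta(y)|\le y^2v^*(x)$. If $y\ge-(1+x)/2$, then $2+t\ge(1+x)/2$ between $x$ and $x+y$, and the bound improves by the factor $2/(1+x)$. Otherwise $y^2\le4y^4/(1+x)^2$. Hence
$$\mathsf E|\Delta(Y)|\le v^*(x)\Big\{\frac{2\,\mathsf EY^2}{1+x}+\frac{4\,\mathsf EY^4}{(1+x)^2}\Big\}\le C\delta\,v^*(x).$$

For almost every $x$, the ratio $\Delta(y)/y^2$ is bounded and tends to $u''(x)/2$ as $y\to0$. The moment bounds then give $\delta^{-1}\mathsf E\Delta(Y)\to xu''(x)/2$. So the linear operators
$$g\mapsto\delta^{-1}\{\mathsf Eg^{(r)}(x+Y)-g^{(r)}(x)\}$$
are uniformly bounded from $\mathcal W_s$ to $L^2$. By dominated convergence, their values at each $g$ tend in $L^2$ to $d\,g^{(r+1)}+\frac12xg^{(r+2)}$.

*Step 4: conclusion.* Minkowski's inequality gives $\|Sf\|_s\le\|f\|_s$. Continuity of translations gives $Sf\to f$ in $\mathcal W_s$. Hence Step 3 applies to $g=Sf$, with $f$ in the limit. Also
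$$\|(Sf)^{(r)}-f^{(r)}-\tfrac\varepsilon2f^{(r+1)}\|\le\varepsilon^2\|f^{(r+2)}\| .$$
Differentiate (13) $r$ times and use $pL=C_0\lambda b$, $p\to0$ and $(xf'')^{(r)}=xf^{(r+2)}+rf^{(r+1)}$. Both assertions follow. $\Box$

**Proof of Lemma 3.**

Here constants may depend on $f$. Let $d$ be the least $j<r$ with $f^{(j)}(0)\ne0$, and let $d=r$ if there is no such $j$. Then
$$f(t)\le C\min(1,t)^d,\qquad|f'(t)|\le C\min(1,t)^{d-1}.$$
Put $\tau(x)=\min(1,x+a)$ and $\Lambda=b^{-r-1/2}\int_0^\infty(x+a)^{-r-1/2}f(x)dx$. The integrals of $(x+a)^{-r-1/2}f$ and $(x+a)^{-r-1/2}\tau^d$ both have exact order $a^{d+1/2-r}$ if $d<r$, and exact order one if $d=r$. Hence
$$\Lambda\asymp b^{-r-1/2}\int_0^\infty(x+a)^{-r-1/2}\tau^d\,dx,\qquad\Lambda\ge c\,a^db^{-1}\ell^{1-2r},\qquad\Lambda\ge c\,b^{-r-1/2}. \tag{14}$$

For a function $D(x,t)$ write $[D]^2=\iint D(x,t)^2f(t)\,dt\,dx$. By Lemma 2,
$$n\int Var\,\hat f^{(r)}=[\partial_x^rK_b^*]^2-\|\mathsf E\hat f^{(r)}\|^2=[\partial_x^rK_b^*]^2+O(1).$$
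Let $S^*u(t)=\varepsilon^{-1}\int_{(t-\varepsilon)_+}^tu$. The Cauchy–Schwarz inequality gives $\int(S^*u)^2f\le\int_0^\infty u^2\,Sf$. Decompose
$$\partial_x^rK_b^*=(1-p)(D_0+D_1+D_2)+pD_3,$$
where
$$D_0=c_0^{(r)}(x)\,\varepsilon^{-1}1_{\{t<\varepsilon\}},\qquad D_1=S^*\partial_x^rk_x,\qquad D_3=S^*\partial_x^rK_{x/L+1,L},$$
and $D_2$ comes from the absolutely continuous part of $N_x$.

*The term $D_1$.* Write $t=x+\sigma z$, where $\sigma=\sqrt{b(x+a)}$. Since $\varepsilon\le\sigma\le x+a$, we have $Sf(t)\le C\tau^d(1+|z|)^d$. By (9), for $0<\eta<\frac12$,
$$\int D_1^2f\,dt\le C\sigma^{-2r-1}\tau^d,\qquad\int_{|z|>1/\eta}D_1^2f\,dt\le C\eta\,\sigma^{-2r-1}\tau^d. \tag{15}$$
Let $\Omega=\{(x,t):\ \eta a\le x\le1/\eta,\ |z|\le1/\eta\}$. By (14) and (15), the complement of $\Omega$ contributes at most $C\sqrt\eta\,\Lambda$ to $[D_1]^2$.

For fixed $\eta$, we have $\sigma/x\to0$ and $\varepsilon/\sigma\to0$ uniformly on $\Omega$. So for small $b$ we have $t>\varepsilon$ on $\Omega$, and uniformly there
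$$\sigma^{r+1}D_1\to(-1)^r\varphi^{(r)}(z),\qquad f(t)=f(x)+o(\tau^d).$$
Integrate over $\Omega$, let $b\to0$, and then let $\eta\to0$. This gives
$$[D_1]^2\sim\nu_r\Lambda,\qquad[D_11_{\{t<\varepsilon\}}]^2=o(\Lambda). \tag{16}$$

*The terms $D_2$ and $D_3$.* The argument for the first bound in (15), with scale $L$, gives
$$\int D_3^2f\,dt\le C\{L(x+L)\}^{-r-1/2}\tau^d.$$
Thus $[D_3]^2\le C(b/L)^{r+1/2}\Lambda=o(\Lambda)$.

Since $k_0\le C/\ell$, we have $\int_0^\infty k_0^2\,Sf\le C\ell^{d-1}$. By (12) and (14),
$$[D_2]^2\le C\ell^{d-2r}+C\sum_{j=2}^{s-1}\ell^{2j+1-2r}L^{d-2j-1}\le Ca^d\ell^{-2r}=o(\Lambda).$$

*The term $D_0$.* At $x=\ell u$ with $u$ fixed, we have $\sigma/\ell\to1$. By (9),
$$\ell^{r-j}m_j^{(r)}(\ell u)\to\int_{-\infty}^{-u}(u+z)^j(-1)^r\varphi^{(r)}(z)\,dz=\frac{d^r}{du^r}\int_{-\infty}^0t^j\varphi(t-u)\,dt .$$
The last integral equals $\Phi(-u)$ for $j=0$ and $u\Phi(-u)-\varphi(u)$ for $j=1$. Hence $\ell^rc_0^{(r)}(\ell u)\to q^{(r)}(u)$. By (12) and dominated convergence,
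$$[D_0]^2=(1+o(1))\,Q_r\,\ell^{1-2r}\varepsilon^{-2}\int_0^\varepsilon f .$$
If $d=0$, this is equivalent to $Q_rf(0)/(\lambda b^\kappa)$, which is $O(\Lambda)$. If $d\ge1$, it is $O(b^{d-\kappa})=o(\Lambda)$.

Since $D_0$ vanishes for $t\ge\varepsilon$, its cross term with $D_1$ is $o(\Lambda)$ by (16). The cross terms containing $D_2$ or $D_3$ are $o(\Lambda)$ by the Cauchy–Schwarz inequality. This proves the expansion.

For the uniform bound, repeat the upper estimates of $[D_0],\dots,[D_3]$ with $f$ replaced by the constant $\sup f$ and with $d=0$. Each square is then at most $Cb^{-\kappa}\sup f$, with $C$ independent of $f$. $\Box$

**Proof of Theorem 1.**

If $Bf=0$, then $u=f^{(r+1)}$ solves $xu'+cu=0$ for a constant $c$. So $u$ is a multiple of $x^{-c}$, and $u\in L^2(0,\infty)$ forces $u=0$. Then $f$ is a polynomial, which is impossible for a density. Hence $\|Bf\|>0$.

Lemmas 2 and 3 now give (5). The equivalence is uniform in $n$ because neither the bias nor $n$ times the variance depends on $n$.

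In case (i) we have $f(x)\le C\min(1,x)^r$. The integral in (5) therefore increases to the finite limit $\int x^{-r-1/2}f$. In case (ii), the substitution $x=az$ shows that this integral is equivalent to $2f(0)a^{1/2-r}/(2r-1)$. Minimizing $b^2\|Bf\|^2+J/(nb^\zeta)$ gives (6).

Finally, $g(x)^2\le2\|g\|\|g'\|$ implies $\sup|g|\le\|g\|_{H^s}$. The uniform parts of Lemmas 2 and 3 give
$$MISE(K_b^*,f)\le Cb^2\|f\|_s^2+Cn^{-1}b^{-\kappa}\|f\|_s .$$
At $b=n^{-\theta/2}$ both terms have order $n^{-\theta}$. $\Box$

**Proof of Lemma 4.**

Here constants depend only on $r$ and $s$. Under either normalization, $K(y,\cdot)\in L^1(0,3)$ for almost every $y$. Choose $r$ distinct such points $y_i\in(0,3)$. Lagrange interpolation gives
$$K(x,t)=\sum_{i=1}^rl_i(x)K(y_i,t)+\int_0^3G(x,y)\,\partial_y^rK(y,t)\,dy,\qquad0<x<3, \tag{17}$$
with polynomials $l_i$ and a bounded Peano kernel $G$. Let $g$ be bounded and supported in $[0,3]$. By (17) and Fubini's theorem, $Tg$ has an absolutely continuous derivative of order $r-1$ on $(0,3)$, and $(Tg)^{(r)}=\int\partial_x^rK\,g\,dt$.

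We shall use Taylor's formula in the following form. For a function $e$ with $e^{(r)}\in L^2(0,z)$, there is a polynomial $P$ of degree less than $r$ such that
$$\sup_{(0,z)}|e-P|\le z^{r-1/2}\|e^{(r)}\|_{L^2(0,z)}. \tag{18}$$

*Step 1: $Tg$ itself is close to $g$.* We claim that
$$\sup_{(0,3)}|Tg-g|\le C\beta\|g\|_{H^s}\quad\text{for }g\in\mathcal D\text{ vanishing on }[2,\infty). \tag{19}$$
We may assume $\|g\|_{H^s}\le1$, so that $|g|\le1$.

Suppose first that $\int K\,dt\le1$. Fix $g_0\in\mathcal D$, supported in $(2,3)$, with $|g_0|\le1$ and $g_0(x_j)=(-1)^j$ at equally spaced points $x_0<\dots<x_r$. Let $u$ be either $g_0$ or $g_0+g$, and put $e=Tu-u$. Since $|Tu|\le1$, we have $(-1)^je(x_j)\le0$ for all $j$.

By (7) and (18), $e=P+O(\beta)$ with $\deg P<r$. Hence $\sum_j(-1)^j\binom rje(x_j)=O(\beta)$. All terms of this sum have the same sign, so each $e(x_j)$ is $O(\beta)$. Thus $P$, and with it $e$, is $O(\beta)$ on $(0,3)$. Subtracting the two cases gives (19).

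Suppose next that $\int K\,dx\le1$. Let $u\in\mathcal D$ be nonnegative, with $\|u\|_{H^s}\le1$ and support in an interval $I\subset[0,3]$. Again $e=Tu-u=P+O(\beta)$. We have $e\ge0$ outside $I$ and $\int_0^3e\le0$, so $\int_0^3|e|\le2\int_I|e|$. Equivalence of norms on polynomials gives
$$\sup_{[0,3]}|P|\le C\beta+C|I|\sup_{[0,3]}|P| .$$
If $|I|$ is below a constant depending on $r$, it follows that $e=O(\beta)$. Take a fixed smooth partition of unity $\{\chi_i\}$ on $[0,2]$ with supports of that length. Then $g=\sum_i\{(1+g)\chi_i-\chi_i\}$, which proves (19).

*Step 2: concentration near zero.* Fix a smooth nonincreasing $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<y\le1$, apply (19) to $(t-y)^j\chi(t)$ and evaluate at $y$:
$$\int(t-y)^j\chi(t)K(y,t)\,dt=\delta_{j0}+O(\beta),\qquad j=0,1,2. \tag{20}$$
In particular,
$$\int t\chi(t)K(y,t)\,dt\le C\beta\quad\text{for }y\le\beta. \tag{21}$$
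By (20), (21) and Markov's inequality, there is a constant $N$ such that, for small $\beta_0$,
$$m(y):=\int_0^{N\beta}K(y,t)\,dt\ge\tfrac12\quad\text{for }0<y\le\beta. \tag{22}$$

*Step 3: localized second moments.* Put $\gamma=(2r-1)/(2s-3)\in(0,1)$. For $0<y\le h\le1$ and $0<z\le1$ define
$$v_h(y)=\int(t-y)^2\chi(t/h)K(y,t)\,dt,\qquad M(z)=\sup_{0<y\le z}v_{z^\gamma}(y).$$
Because $K\ge0$, the function $v_h$ is nondecreasing in $h$, and $M$ is nondecreasing in $z$. By (20), $M(1)\le C\beta$. We claim that
$$M(z)\le C\beta z^\gamma,\qquad0<z\le1. \tag{23}$$

Let $h=z^\gamma$, so that $h\ge z$ and $z^{r-1/2}=h^{s-3/2}$. Put $u_j(t)=t^j\chi(t/h)$ and $e_j=Tu_j-u_j$. On $(0,z]$ we have
$$v_h(y)=e_2(y)-2ye_1(y)+y^2e_0(y).$$
Since $\|u_j\|_{H^s}\le Ch^{j+1/2-s}$, formulas (7) and (18) show that $e_j$ is within $C\beta h^{j-1}$ of a polynomial of degree less than $r$ on $(0,z]$. Hence
$$v_h=P+O(\beta h)\ \text{ on }(0,z],\qquad\deg P\le r+1 .$$

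On the support of $\chi(t/h)$ we have $(t-y)^2\le2ht+y^2$. So (20) and (21) give $\limsup_{y\to0}v_h(y)\le C\beta h$, and therefore $|P(0)|\le C\beta h$. Equivalence of norms on polynomials also gives
$$\sup_{[0,z]}|P'|\le Cz^{-1}\{M(z)+\beta h\}.$$
Using the monotonicity of $v_h$ in $h$, we obtain for every $\eta\in(0,1)$
$$M(\eta z)\le\sup_{0<y\le\eta z}v_h(y)\le C_1\eta M(z)+C_1\beta z^\gamma .$$

Since $\gamma<1$, we can fix $\eta$ with $C_1\eta\le\eta^\gamma/2$. The numbers $M_i=M(\eta^i)/(\beta\eta^{i\gamma})$ then satisfy $M_0\le C$ and $M_{i+1}\le M_i/2+C_1\eta^{-\gamma}$. They are bounded, and the monotonicity of $M$ gives (23).

*Step 4: the variance.* If $2N\beta\le y\le1$ and $t\le N\beta$, then $(t-y)^2\ge y^2/4$ and $\chi(t/y^\gamma)=1$. Hence
$$m(y)\le4M(y)/y^2\le C\beta y^{\gamma-2}.$$
Put $\ell=\beta^{1/(2-\gamma)}\ge\beta$. Since $2-\gamma>\frac12$, we obtain
$$m(y)\le C(\ell/y)^{1/2}\quad\text{for }C\ell\le y\le1. \tag{24}$$

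The Cauchy–Schwarz inequality gives $\|m^{(r)}\|^2_{L^2(0,3)}\le N\beta V$. Apply (18) to $m$ on $(0,2D\ell)$, where $D$ is large and $2D\ell\le1$. The maximum modulus of a polynomial of degree less than $r$ on $[0,2D\ell]$ is at most a constant times its maximum modulus on $[D\ell,2D\ell]$. So (22) and (24) imply
$$\tfrac12\le CD^{-1/2}+C(D\ell)^{r-1/2}(\beta V)^{1/2}.$$
Fix $D$ so that the first term is at most $\frac14$. Then fix $\beta_0$ so that $2D\ell\le1$. We obtain
$$V\ge c\,\beta^{-1}\ell^{1-2r}. \tag{25}$$
Since $1/(2-\gamma)=(1+\alpha)/2$, the right side equals $c\beta^{-\kappa}$.

*Step 5: the class $\mathcal G$.* It suffices to prove (24) with $\ell=\beta$, for then (25) reads $V\ge c\beta^{-2r}$.

Let $y\in[\frac12,1]$. By (20), for small $\beta_0$ the density $K(y,\cdot)$ gives mass greater than $\frac12$ to $[y-\frac18,y+\frac18]$. A nonincreasing density cannot do this, so $\rho(y)>1$ and $K(y,\cdot)\in L^2$. Choosing the points $y_i$ of (17) in $[\frac12,1]$, we see that $K(y,\cdot)\in L^2(0,3)$ for every $y\in(0,3)$. Hence $\rho(y)>\frac12$ on $(0,3)$.

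By (20), the mean of $K(y,\cdot)$ is at least $y/2$ when $C\beta\le y\le1$. For a gamma variable $\xi$ with shape $\rho\ge\frac12$, and for $0<u\le1/e$,
$$\mathsf P(\xi\le u\,\mathsf E\xi)\le\frac{(u\rho)^\rho}{\Gamma(\rho+1)}\le(eu)^\rho\le(eu)^{1/2}.$$
Taking $u=2N\beta/y$ gives (24) with $\ell=\beta$. $\Box$

**Proof of Theorem 2.**

The upper bound in (a) follows from Lemma 1 and Theorem 1.

A change of scale preserves $\mathcal K$ and $\mathcal G$, multiplies the MISE by a constant, and replaces $\|\cdot\|_s$ by an equivalent norm. For the lower bounds we may therefore assume that $f_0\ge c>0$ on $[0,3]$.

Let $R\in(0,\infty)$ be any upper bound for $MISE(K,f)$ on $\mathcal F$. A sum of i.i.d. variables is square integrable only if its terms are, so the decomposition into bias and variance is valid. At $f_0$ it gives
$$cV\le\iint(\partial_x^rK)^2f_0(t)\,dt\,dx\le(n+2)\,MISE(K,f_0)+2\|f_0^{(r)}\|^2. \tag{26}$$
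Thus $V\le C(nR+1)$.

There is a fixed $\eta>0$ such that, for every $g\in\mathcal D$ with $\|g\|_{H^s}\le1$, the function
$$f_g=\frac{f_0+\eta g}{1+\eta\int g} \tag{27}$$
belongs to $\mathcal F$. The bias is linear in the density, and $g$ is a linear combination of $f_g$ and $f_0$ with bounded coefficients. Hence (7) holds with $\beta=C\sqrt R$.

If $\beta>\beta_0$, then $R$ is bounded below by a constant. Otherwise Lemma 4 gives $R^{-\kappa/2}\le C(nR+1)$. In both cases $R\ge cn^{-2/(2+\kappa)}$, which proves (a). For $K\in\mathcal G$ we may replace $\kappa$ by $2r$, which proves (b).

Suppose that (c) fails for a sequence $K_n$. Fix a smooth density $f_0$ with bounded support that is positive on $[0,3]$. By (26), the corresponding integrals satisfy
$$V_n\le Cn^{(2r+1)/(2r+5)}\quad\text{for }n\ge n_0 .$$
Give $\mathcal D$ the Fréchet topology defined by all the norms $\|\cdot\|_{H^i}$. The linear maps
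$$g\mapsto n^{2/(2r+5)}(T_ng-g)^{(r)}\in L^2(0,3),\qquad n\ge n_0,$$
are continuous because $V_n<\infty$. They are bounded at each $g$, because the densities (27) are smooth and have bounded support.

By the Banach–Steinhaus theorem, there is an integer $s'\ge r+2$ such that (7) holds with $s'$ in place of $s$ and $\beta=Cn^{-2/(2r+5)}$. Let $\kappa'$ be the exponent belonging to $s'$. Lemma 4 gives $V_n\ge cn^{2\kappa'/(2r+5)}$ for large $n$. Since $2\kappa'>2r+1$, this contradicts the upper bound on $V_n$. $\Box$
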